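\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Cond}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}_*}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\pt}{\widetilde{p}}
\newcommand{\Et}{\widetilde{E}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Does Hug stay near its contour?\\ Recurrence in two dimensions and escape in three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
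The Hug kernel of Ludkin and Sherlock follows a contour of the target density
through a sequence of reflections. It is not symplectic, yet in simulations its
error stays bounded as the path is lengthened. We ask whether a path can escape
to infinity and show that, for smooth, strongly log-concave targets, this is
possible with positive probability exactly when the dimension is at least three.
In the plane, almost every path returns arbitrarily close to its start, whatever
the step size. In every higher dimension there is a target, with a Hessian
uniformly as close as we please to that of the standard Gaussian, on which an open
set of paths escapes for every step size. In three dimensions, for a small step
size, such a perturbation can take the acceptance rate of long paths from one to
nearly zero. The proofs use a hidden invariant, which shows that the small-step
limit of Hug is Hamiltonian, and a formula for the first correction to this
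limit, which is not.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo algorithms that make distant proposals usually rely on a
deterministic path along which some quantity is almost conserved. For Hamiltonian
Monte Carlo \citep[e.g.][]{Neal2011} this is the energy, and its conservation over
long times is explained by the symplecticity of the leapfrog scheme
\citep{HLW2006}. The Hug kernel of \citet{LS2019} almost conserves the log-density
itself. For a step size of $\delta$ and an integration time of $T$, their
Theorem~1 bounds the error by a multiple of $\delta^2(1+T)$, but they report that
in experiments it does not grow with $T$. \citet{AS2025} identify the differential
equation that Hug approximates, prove second-order convergence over a fixed time,
and find that paths can fold back on themselves. We know of no other results on
long paths.

We ask whether, for a fixed step size, \emph{a path of Hug can leave every contour
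behind}. The answer has the same form as P\'olya's theorem for random walks. On a
planar target with Gaussian tails almost every path is recurrent
(Theorem~\ref{thm:rec}). In three or more dimensions, paths escape with positive
probability on certain targets whose condition number is arbitrarily close to one
(Theorem~\ref{thm:esc}). Along the way we show that the limiting dynamics is
Hamiltonian (Theorem~\ref{thm:ham}) and that the term $\delta^2T$ in the error
bound is really present (Corollary~\ref{cor:drift}).

Drift in the energy is known for some other reversible, volume-preserving
integrators \citep{HMS2009}. Our question is the analogue for Hug of the one that
\citet{Moser1978} posed for outer billiards. There, smooth, strictly convex tables
have only bounded orbits, and the escaping orbits of \citet{Schwartz2007} and
\citet{DF2009} come from tables with corners. For Hug, smoothness and convexity
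are no protection. All proofs are in the appendices.

\subsection{Notation}

The target has a density of $\pi\propto\exp(\ell)$ on $\R^d$. The gradient and
Hessian of $\ell$ are $g$ and $H$, and $\ghat=g/\norm{g}$. Where $g\ne0$ we split
a velocity as
\[
v=u+cg,\qquad u^\top g=0,\qquad c=v^\top g/\norm{g}^2 .
\]
A vector field $X$ acts on functions by differentiation, $[X,Z]=XZ-ZX$, and $e^X$
is the time-one flow of $X$. We write $a\asymp b$ when $a/b$ is bounded above and
below by positive constants.

\section{Long paths of the Hug kernel}

\subsection{The Hug kernel}

Let $R(x,u+cg)=(x,u-cg)$ be the reflection, taken to be the identity where $g=0$,
and let $A=v^\top\nabla_x$ generate motion in a straight line. One step of Hug is
\[
F=e^{\delta A/2}\circ R\circ e^{\delta A/2},
\]
and the path is $(x_b,v_b)=F^b(x_0,v_0)$. The map $F$ preserves Lebesgue measure
and $\norm{v}$, and negating the velocity retraces the path. The kernel draws
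$v_0\sim\mathsf{N}(0,I_d)$ and accepts $x_B$ with a probability of
$\alpha_B=1\wedge\pi(x_B)/\pi(x_0)$.

A path is \emph{recurrent} if it returns to every neighbourhood of $(x_0,v_0)$,
and it \emph{escapes} if $\norm{x_b}\to\infty$. On a Gaussian target the one-step
expansion of \citet{LS2019} shows that $\ell(x)-\delta^2v^\top Hv/8$ is exactly
conserved, so no path escapes. On the standard Gaussian, $\alpha_B=1$ for every $B$.

\subsection{Parallels with Hamiltonian Monte Carlo}

Set $\lambda=(c^2g^\top Hg-u^\top Hu)/\norm{g}^2$ and define two vector fields by
\begin{equation}\label{eq:XZ}
\begin{aligned}
Xx&=u, & Xu&=\lambda g-c^2Hg, & Xc&=0,\\
Zx&=cg, & Zu&=-cHu, & Zc&=-\lambda .
\end{aligned}
\end{equation}
The following is proved in Appendix~\ref{app:ham}.

\begin{theorem}\label{thm:ham}
Let $\ell$ be smooth. On the set where $g\neq0$:
\begin{enumerate}
\item[(i)] $X$ and $Z$ are divergence-free and conserve $\norm{v}$. The flow of
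$X$ also conserves $\ell$ and $c$. It is the motion of a particle that is confined
to a contour and has a potential energy of $c^2\norm{g(x)}^2/2$.
\item[(ii)] The fields $X$ and $Y=[Z,[Z,X]]/24$ are invariant under $R$ and, with
$\Theta=e^{\delta^2[Z,X]/8}$, uniformly on compact sets,
\begin{equation}\label{eq:mod}
\Theta\circ F\circ\Theta^{-1}=R\circ e^{\delta(X+\delta^2Y)}+\cO(\delta^4).
\end{equation}
\end{enumerate}
\end{theorem}

The flow of $X$ is the limit found by \citet{AS2025}, who note that it is geodesic
when the initial velocity is tangential. The invariant $c$ and the Hamiltonian
form for other velocities appear to be new. They explain the folding back: since
$\norm{u}^2+c^2\norm{g}^2$ is constant, the limiting path cannot enter the region
where $\norm{g}>\norm{v_0}/|c|$.

Thus, to leading order, Hug is Hamiltonian Monte Carlo on a contour. The parallel
stops at the next order. The corrections for the leapfrog scheme are again
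Hamiltonian, so that on a smooth target with compact level sets its energy error
is $\cO(\delta^2)$ for times up to any power of $1/\delta$
\citep[Chapter~IX]{HLW2006}. The field $Y$, by contrast, can carry a path steadily
across the contours.

\begin{corollary}\label{cor:drift}
Suppose that a contour on which $g\ne0$ has a closed geodesic of length $L$, with
a curvature of $\kappa$ in the direction of $\ghat$. Start Hug on the geodesic
with the unit tangent as its velocity. For fixed $n$, with $B\delta=nL$ and
$\delta\to0$,
\[
\ell(x_B)-\ell(x_0)=\frac{n\delta^2}{6}\oint\kappa\,\md\norm{g}+\cO(\delta^3).
\]
\end{corollary}

In the plane, the integral vanishes on a contour that is mapped to itself by a
mirror symmetry of the target. It does not vanish in general: $\norm{g}$ can be
prescribed freely along one contour, and the choice
$\norm{g}=\mbox{constant}+\kappa'$, where the prime denotes the derivative in arc
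length, gives $-\oint(\kappa')^2$.

\subsection{Recurrence in two dimensions}

A drift need not continue for ever, because $Y$ also changes $c$, and this can
turn the path around. In the plane, almost every path does come back. We need two
conditions, both of which hold whenever $-H$ is bounded between two positive
multiples of the identity.

\begin{Cond}[Lipschitz gradient]\label{cond:lip}
There is a $\beta<\infty$ such that $\norm{g(x)-g(y)}\le\beta\norm{x-y}$ for all
$x$ and $y$.
\end{Cond}

\begin{Cond}[Gaussian tails]\label{cond:tail}
As $\norm{x}\to\infty$, $\norm{g(x)}\to\infty$ and
$\limsup\ell(x)/\norm{x}^2<0$.
\end{Cond}

\begin{theorem}\label{thm:rec}
If $d=2$ and Conditions~\ref{cond:lip} and~\ref{cond:tail} hold then, for every
$\delta>0$, the path from Lebesgue-almost every $(x_0,v_0)$ is recurrent.
\end{theorem}

The proof, in Appendix~\ref{app:rec}, needs neither convexity nor third
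derivatives.

\subsection{Escape in three or more dimensions}

\begin{theorem}\label{thm:esc}
Let $d\ge3$ and $0<\eta<1$. There is a smooth log-density $\ell$ on $\R^d$, with a
Lipschitz-continuous Hessian and with
\begin{equation}\label{eq:close}
\sup_x\norm{H(x)+I_d}\le\eta,
\end{equation}
that has the following properties.
\begin{enumerate}
\item[(i)] For every $\delta>0$ there is a non-empty open set of $(x_0,v_0)$ from
which, as $B\to\infty$,
\[
\norm{x_B}\asymp B^{1/3}\qquad\mbox{and}\qquad \ell(x_0)-\ell(x_B)\asymp B^{2/3}.
\]
\item[(ii)] Let $d=3$ and let $\delta$ be sufficiently small. Apply Hug with a
step size of $\delta$ to $\pi_\delta(x)\propto\exp\{\delta^2\ell(x/\delta)\}$,
which also satisfies \eqref{eq:close}. If $x_0\sim\pi_\delta$ then the path
escapes with a probability of at least $1-\eta$, and so
$\limsup_{B\to\infty}\mathbb{E}[\alpha_B]\le\eta$.
\end{enumerate}
\end{theorem}

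These targets satisfy both conditions of Theorem~1 of \citet{LS2019}, so no bound
that is uniform in $T$ can hold under those conditions, however small the step.

The following heuristic locates the threshold. At a distance $r$ from the mode,
Corollary~\ref{cor:drift} suggests a radial speed of order $r^{-2}$. The contour
has an area of order $r^{d-1}$, so the volume that crosses it at each step is of
order $r^{d-3}$. Since $F$ preserves volume, an escaping stream needs this to stay
away from zero. Three dimensions is the borderline case, in which the stream must
fill a fixed proportion of the phase space at every scale.

The escape is slow, and it affects neither the validity of the kernel nor the
usual advice to choose a moderate $T$. Our targets are specially constructed; we
do not know whether escape occurs for typical targets, nor whether (ii) holds when
$d>3$.

\section{A rippled Gaussian target}\label{sec:target}

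We add fine spiral ripples to the standard Gaussian. Their effect on the direction
of the gradient dies away in the tails, so the flow of $X$ becomes almost
integrable. Their effect on the Hessian, which drives the drift, does not die away.

Let $\theta$ be the polar angle of $(x_1,x_2)$, let $x''=(x_3,\dots,x_d)$ and let
$\varrho=(x_1^2+x_2^2)^{1/2}/\norm{x}$. Take a smooth $\chi$, with support in
$(-1,1)$, such that $\sum_{j\in\mathbb{Z}}\chi(t-j)^2=1$ for all $t$. Take a smooth
$\chi_0$ that vanishes near $0$ and equals $\varrho^3$ for $\varrho\ge\varrho_0$.
For positive constants $\Omega$, $\varrho_0$ and $\epsilon$, to be chosen in this
order, set
\begin{equation}\label{eq:target}
\ell(x)=-\frac{\norm{x}^2}{2}-\epsilon\norm{x}^2\chi_0(\varrho)
\sum_{j=1}^\infty\chi\Big(\frac{\log_2\norm{x}}{10}-j\Big)
\frac{\cos\{2^j(\theta-\Omega\log\norm{x})\}}{4^j}.
\end{equation}
The sum vanishes for $\norm{x}\le1$. Elsewhere it has at most two terms, with
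$2^j\asymp\norm{x}^{1/10}$. Hence $\ell$ is smooth, $\norm{H+I_d}=\cO(\epsilon)$
uniformly, and the third derivatives are bounded.

We follow a path through the variables
\[
r=\norm{x},\qquad w=\frac{|v^\top x|}{r\norm{v}},\qquad s=\sqrt{1-w^2},\qqu\mu=\frac{x_1v_2-x_2v_1}{rs\norm{v}} .
\]
These are all conserved when $\epsilon=0$. When $d=3$, $\mu$ is the cosine of the
inclination of the plane in which the path then lies. For every $\epsilon$, by
rotational symmetry in $x''$, Hug conserves
$\Lambda=\{\norm{x''}^2\norm{v''}^2-(x''^\top v'')^2\}/\norm{v}^2$, which is zero
when $d=3$. For $0<w<1$ and $|\mu|<1$ define
\begin{align}
K(w,\mu)&=\frac{1-\mu^2}{2}\Big\{\mu^2s^3w-\frac{\Omega^2}{8}(5+2\mu^2+\mu^4)sw^3\Big\},
\label{eq:K}\\
S(w,\mu)&=\mu\Big\{\mu^2s^3w-\frac{\Omega^2}{8}(3+2\mu^2+3\mu^4)sw^3\Big\},\label{eq:S}
\end{align}
and consider the system
\begin{equation}\label{eq:slow}
\frac{\md w}{\md\tau}=-\frac{\partial K}{\partial\mu},\qquad
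\frac{\md\mu}{\md\tau}=\frac{\partial K}{\partial w},\qquad
\frac{\md\log(rs)}{\md\tau}=\frac{\partial S}{\partial w}.
\end{equation}
Here, and below, $s$ is treated as a function of $w$. The next result, which is
proved in Appendix~\ref{app:avg}, shows that \eqref{eq:slow} governs Hug in the
tails.

\begin{proposition}\label{prop:avg}
Fix $0<h_0<h_1$, $\tau_1>0$ and a compact set
$\cC\subset\{K>0,\,|\mu|>\varrho_0\}$ that is invariant under the first two
equations of \eqref{eq:slow}. There are constants $C$ and $r_{\min}$ such that the
following holds whenever $\norm{x_0}\ge r_{\min}$,
$h=\delta\norm{v_0}\in[h_0,h_1]$, $\Lambda\le1$ and, initially, $(w,\mu)\in\cC$.
Solve \eqref{eq:slow} from the initial values of the path. For every
$\tau\in[0,\tau_1]$, the value of $(\log r,w,\mu)$ after
\[
b(\tau)=\Big\lfloor\frac{12}{\epsilon^2\Omega h^3}\int_0^\tau r(\tau')^3\,\md\tau'\Big\rfloor
\]
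steps of Hug is within $C\norm{x_0}^{-1/10}$ of its value for that solution at
time $\tau$.
\end{proposition}

The pair $(w,\mu)$ moves around a level curve of $K$. Let
$G=\oint(\partial S/\partial w)\,\md\tau$ be the gain in $\log r$ over one circuit.

\begin{proposition}\label{prop:gain}
Each of the two components of $\{K>0\}$ consists of one equilibrium and closed
orbits that surround it. The orbits with $G=0$ fill a set of measure zero, and
the mirror image of an orbit under $\mu\mapsto-\mu$ has the opposite gain.
\end{proposition}

On an orbit with $G>0$ the radius grows geometrically from one circuit to the
next, so the errors in Proposition~\ref{prop:avg} are summable.
Appendix~\ref{app:esc} proves Proposition~\ref{prop:gain} and deduces
Theorem~\ref{thm:esc}.

\appendix

\section{Proofs of Theorem~\ref{thm:ham} and Corollary~\ref{cor:drift}}\label{app:ham}

\subsection{Proof of Theorem~\ref{thm:ham}}

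Since $Av=0$ and $Ag=Hv$,
\[
Ax=u+cg,\qquad
Ac=\frac{v^\top Hv-2c\,v^\top Hg}{\norm{g}^2}=-\lambda,\qquad
Au=\lambda g-cHu-c^2Hg .
\]
Thus $A=X+Z$. The reflection changes only the sign of $c$, so it fixes $X$,
negates $Z$, and carries $A$ to $\bar A=X-Z$. Both $R$ and the flow of $A$ preserve
volume and speed, hence so do the flows of $\bar A$, $X$ and $Z$. Also
$X\ell=g^\top u=0$, $Hg=\nabla\norm{g}^2/2$, and $\lambda g$ is normal to the
contour. This proves (i).

Next, $F=R\circ e^{\delta\bar A/2}\circ e^{\delta A/2}$ and $[A,\bar A]=2[Z,X]$.
The Baker--Campbell--Hausdorff formula \citep[Chapter~III]{HLW2006} gives
$F=R\circ e^M+\cO(\delta^4)$, where
\[
M=\frac{\delta}{2}(A+\bar A)+\frac{\delta^2}{8}[A,\bar A]
+\frac{\delta^3}{96}[A-\bar A,[A,\bar A]]
=\delta X+\frac{\delta^2}{4}[Z,X]+\delta^3Y .
\]
As $R$ negates $[Z,X]$, we have $\Theta\circ R=R\circ\Theta^{-1}$. Therefore
\[
\Theta\circ F\circ\Theta^{-1}=R\circ\Theta^{-1}\circ e^M\circ\Theta^{-1}+\cO(\delta^4).
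\]
In the symmetric composition the terms of order $\delta^2$ cancel, the single
commutators cancel, and the double commutators are $\cO(\delta^4)$. This gives
\eqref{eq:mod}. \qed

\subsection{Proof of Corollary~\ref{cor:drift}}

Expanding the brackets,
\begin{equation}\label{eq:Y}
24\,Y=ZZX-2ZXZ+XZZ .
\end{equation}
We have $X\ell=0$, $Z\ell=c\norm{g}^2$ and $XZ\ell=2c\,u^\top Hg$. When $c=0$ and
$\norm{u}=1$, the curvature is $\kappa=\lambda\norm{g}$, so that
$ZXZ\ell=-2\lambda u^\top Hg=-2\kappa X\norm{g}$ and
\[
Y\ell=\tfrac16\kappa X\norm{g}+\tfrac1{24}X(ZZ\ell).
\]
The last term integrates to zero around the geodesic. By \eqref{eq:mod}, the
points $R^b\Theta(x_b,v_b)$ follow the flow of $X+\delta^2Y$ to within
$\cO(\delta^3)$ over a fixed time, and this flow stays within $\cO(\delta^2)$ of
the geodesic. Finally, $[Z,X]\ell$ vanishes when $c=0$, so $\Theta$ contributes
nothing to $\ell$ at order $\delta^2$. \qed

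\section{Proof of Theorem~\ref{thm:rec}}\label{app:rec}

We bound the volume that can cross a distant contour. Arguments of this kind are
used for Fermi acceleration \citep[e.g.][]{KO2020}. Here the change in $\ell$ over
one step need not become small in the tails, and we obtain the necessary gain by
averaging over the velocity.

\subsection{An elementary result}

Call $W$ \emph{wandering} if the sets $F^bW$, $b\in\mathbb{Z}$, are disjoint, and
write $|W|$ for its Lebesgue measure. The following is classical \citep{Hopf1937}
and holds for every $d$.

\begin{lemma}\label{lem:hopf}
The points that fail to be recurrent for $F$, or for $F^{-1}$, are covered by
countably many bounded wandering sets. The path from almost every point of a
wandering set escapes.
\end{lemma}

\begin{proof}
For each ball with a rational centre and radius, take the set of its points that
never return to it under $F$, and likewise for $F^{-1}$. These sets are wandering
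and provide the cover. If $W$ is wandering and $Q$ is bounded then
$\sum_b|W\cap F^{-b}Q|=\sum_b|F^bW\cap Q|\le|Q|$. So almost every point of $W$
visits $Q$ only finitely often, and $\norm{v_b}$ is constant.
\end{proof}

It suffices, therefore, to show that a bounded wandering set $W$ is null. Scale
the velocity so that $\delta=1$, and suppose that $\norm{v}\le V$ on $W$. Implied
constants may depend on $V$ and on the target, but not on the integer $n$ below.
Let $y_b=x_b-v_b/2$, so that $y_1,y_2,\dots$ are the bounce points, and set
$L_b=-\ell(y_b)-\ell(y_{b+1})$, which is a function of $(x_b,v_b)$. The reflection
gives $g(y_b)^\top(y_{b+1}-y_{b-1})=0$, whence
\begin{equation}\label{eq:eb}
L_{b-1}-L_b=\ell(y_{b+1})-\ell(y_{b-1})-g(y_b)^\top(y_{b+1}-y_{b-1}).
\end{equation}
By Condition~\ref{cond:lip}, for triples of points at bounded distances from each
other, the right-hand side is bounded and is a Lipschitz function of the triple.

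\subsection{The change over many steps}

\begin{lemma}\label{lem:trap}
$\displaystyle\limsup_{\norm{y_0}\to\infty}\int_{\norm{v_0}\le V}|L_{2n}-L_0|\,\md v_0=\cO(n^{2/3})$.
\end{lemma}

\begin{proof}
Let $e$ be a unit vector perpendicular to $\ghat_0=\ghat(y_0)$ and write
$v_0=te+z\ghat_0$. For fixed $n$, the two conditions show that $\ghat$ varies by
$o(1)$ within a distance of $3nV$ of $y_0$. Hence, uniformly in $v_0$ and
$b\le2n+1$,
\[
y_b=y_0+bte+z\ghat_0\,\mathbb{I}(b\mbox{ is odd})+o(1).
\]
Put $\psi_0(\sigma)=\ell(y_0+\sigma e)$ and
$\psi_1(\sigma)=\ell(y_0+z\ghat_0+\sigma e)$. These do not depend on $t$, and
$|\psi_i''|\le\beta$ almost everywhere. Summing \eqref{eq:eb},
\begin{align*}
L_0-L_{2n}&=\int_0^{2nt}\psi_0'-2t\sum_{j=1}^n\psi_0'(2jt)\\
&\quad+\int_t^{(2n+1)t}\psi_1'-2t\sum_{j=1}^n\psi_1'\{(2j-1)t\}+o(1).
\end{align*}
Replace both sums by the trapezoidal rule. The total correction is, up to its
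sign,
\[
t\big[\psi_1'\{(2n+1)t\}-\psi_0'(2nt)\big]-t\big[\psi_1'(t)-\psi_0'(0)\big]=\cO(1).
\]
Each of the two trapezoidal errors has the form $\int\psi_i''(\sigma)P_t(\sigma)\md\sigma$,
over a subinterval of $[-3nV,3nV]$. Here $P_t$ is a sawtooth with a period of
$2|t|$ and a mean of zero, and its $j$th Fourier coefficient has a modulus of
$|t|/(\pi|j|)$.

For a fixed interval $J$, substitute $\xi=\pi j/t$ and apply Plancherel's theorem:
\[
\int_{-V}^V\Big|\int_J\psi_i''(\sigma)e^{\mathrm{i}\pi j\sigma/t}\md\sigma\Big|^2\md t
\le\frac{2V^2\beta^2|J|}{|j|}.
\]
Since $\sum_{j\ne0}|j|^{-3/2}<\infty$, it follows that
$\int_{-V}^V|\int_J\psi_i''P_t|\,\md t=\cO(|J|^{1/2})$. Cover $[-3nV,3nV]$ by
$\cO(n^{1/3})$ adjacent intervals of length $n^{2/3}$. Those lying wholly within
the range of integration contribute $\cO(n^{2/3})$ in total. For each $t$, at most
two more meet that range, and each contributes $\cO(n^{2/3})$. Integrating over
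$z$ completes the proof.
\end{proof}

\subsection{Wandering sets are null}

Let $\vartheta$ rise linearly from $0$ to $1$ on $[U,2U]$ and be constant on either
side. For large $U$, $\vartheta(L_b)=0$ on $W$ for all $b<2n$. Almost every path
from $W$ escapes, so for such a path
\[
\sum_{b\ge0}\{\vartheta(L_{b+2n})-\vartheta(L_b)\}=2n .
\]
Integrate over $W$. As the sets $F^bW$ are disjoint and $F$ preserves volume,
\[
2n|W|\le\iint_{\norm{v_0}\le V}|\vartheta(L_{2n})-\vartheta(L_0)|\,\md v_0\,\md y_0 .
\]
The integrand is at most $|L_{2n}-L_0|/U$, and it vanishes unless $L_0$ is within
$\cO(n)$ of $[U,2U]$. As $U\to\infty$ the relevant $y_0$ tend to infinity and, by
Condition~\ref{cond:tail}, they lie in a disc with a radius of $\cO(U^{1/2})$.
Because $d=2$, its area is $\cO(U)$. Lemma~\ref{lem:trap} now gives
$|W|=\cO(n^{-1/3})$ for every $n$. \qed

\section{Proof of Proposition~\ref{prop:avg}}\label{app:avg}

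\subsection{Notation and definitions}

Scale the velocity so that $\norm{v_0}=1$, divide all lengths by $\norm{x_0}$, and
divide $\ell$ by $\norm{x_0}^2$. We keep the same symbols, so the step size is now
$\delta=h/\norm{x_0}$ and $\Lambda=\cO(\delta^2)$. The solutions of \eqref{eq:slow}
that concern us lie in a fixed compact set, and we work on a small neighbourhood
of the corresponding part of the phase space. On it, $\Lambda$ is small;
$r$, $w$, $s$, $|\mu|$ and $1-|\mu|$ are all $\asymp1$; and
$\varrho\ge|\mu|>\varrho_0$. Since $R$ commutes with the flow in \eqref{eq:mod},
we may take $c>0$.

Only a bounded number of the terms in \eqref{eq:target} are non-zero there. Let
$m\asymp\delta^{-1/10}$ be the lowest of their frequencies $2^j$, and define the
fast phase
\[
\phi=m(\theta-\Omega\log\norm{x}).
\]
We say that a function is $\Os(m^j)$ if it is $m^j$ times a function of $\phi$ and
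of the six invariants
\begin{equation}\label{eq:inv}
x_1^2+x_2^2,\quad x_1v_1+x_2v_2,\quad x_1v_2-x_2v_1,\quad
\norm{x''}^2,\quad x''^\top v'',\quad\norm{v''}^2
\end{equation}
that is $2\pi$-periodic in $\phi$ and has each of its derivatives bounded uniformly
in $m$. For vectors and matrices the notation refers to their coefficients with
respect to $(x_1,x_2)$, $(-x_2,x_1)$, $x''$, $v''$ and the identity. A term is
\emph{negligible} if it is $\Os(m^{-30})$, and hence $\cO(\delta^3)$. We write
$\approx$ for equality up to $\Os(1/m)$.

Differentiating \eqref{eq:target},
\begin{equation}\label{eq:lead}
\ell=-\tfrac12\norm{x}^2+\Os(m^{-2}),\qquad g\approx-x,\qquad
H\approx-I_d-\epsilon f\varrho^3kk^\top,
\end{equation}
where $k=\norm{x}\nabla(\theta-\Omega\log\norm{x})$ and $f$ is a sum of cosines of
distinct multiples of $\phi$, with constant phase shifts. As a function of $\phi$,
$f$ has a mean of zero and, by the choice of $\chi$, a mean square of exactly $1/2$.

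In the variables $\phi$ and \eqref{eq:inv}, the fields $X/m$ and $Z/m$ are smooth
uniformly in $m$ and do not depend on $d$. Further, for $Q=\Os(1)$,
\begin{equation}\label{eq:Xfast}
XQ=m\dot\theta\,\partial_\phi Q+\Os(1),\qquad
\dot\theta=\frac{x_1v_2-x_2v_1}{x_1^2+x_2^2},
\end{equation}
and $\dot\theta$ is bounded away from zero.

A \emph{leaf} is a set on which $\ell$ and $c$ are constant. On each leaf
$\omega=\sum_i\md u_i\wedge\md x_i$ is symplectic and, by Theorem~\ref{thm:ham},
$X$ is the Hamiltonian field of $E=\norm{v}^2/2$. Lebesgue measure is the product
of $\md\ell\,\md c$ and the symplectic volume on the leaves, because the factors
of $\norm{g}$ from the position and the velocity cancel. Let $p=x_1u_2-x_2u_1$.

\subsection{An almost conserved angular momentum}

The next lemma applies the standard procedure for averaging over one fast phase
\citep[Chapter~6]{AKN2006}.

\begin{lemma}\label{lem:nf}
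There are functions $\Et=E+\Os(m^{-40})$ and $\pt\approx p$ whose Hamiltonian
fields on the leaves, $\Xt$ and $P$, have the following properties for every
$Q=\Os(1)$.
\begin{enumerate}
\item[(i)] $\Xt\pt=0$, $[\Xt,P]=0$ and $PQ=m\,\partial_\phi Q+\Os(1)$.
\item[(ii)] Modulo orthogonal maps of $(x'',v'')$, the level sets of
$(\ell,c,\pt,\Et,\Lambda)$ are two-dimensional tori. Let $\av{Q}$ be the average
over such a torus for the measure that is invariant under $\Xt$ and $P$. Then
$\av{Q}$, as a function of the level, agrees up to $\cO(1/m)$ with the mean of $Q$
over $\phi$ and then around the corresponding great circle. The same is true of
each derivative.
\item[(iii)] $Q=\av{Q}+X\Gamma+\Os(m^{-35})$ for some $\Gamma=\Os(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:lead}, a contour is the radial graph
$\norm{x}=\sqrt{-2\ell}+\Os(m^{-2})$. The cotangent lift of the radial projection
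identifies each leaf with the cotangent bundle of a round sphere, and it changes
$\phi$ and \eqref{eq:inv} by $\Os(1/m)$. On this bundle $E\approx E_0$, where
$E_0$ generates motion along great circles.

Suppose that, for some $j\ge1$, $E$ is independent of $\phi$ apart from a term
$E_j=\Os(m^{-j})$ with a mean of zero. Solve
$m\dot\theta\,\partial_\phi\Gamma_j=E_j$, so that $\Gamma_j=\Os(m^{-j-1})$. The
time-one Hamiltonian flow of $\Gamma_j$, taken with the appropriate sign, cancels
$E_j$ and moves $\phi$ and \eqref{eq:inv} by $\Os(m^{-j})$. Each term of a Poisson
bracket contains at most one derivative in $\phi$, and so costs at most one power
of $m$. The new terms are therefore $\Os(m^{-j-1})+\Os(m^{-2j})=\Os(m^{-j-1})$.
After finitely many repetitions the remainder is $\Os(m^{-40})$. Discard it to
obtain $\Et$, and let $\pt$ be the angular momentum in the final coordinates. In
these coordinates $P$ is rotation in $\theta$, which gives (i).

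Modulo rotations, the level sets for $E_0$ are regular closed curves. Indeed, on
the unit sphere at unit speed, with $z=x_1u_1+x_2u_2$,
\[
\Lambda=(1-\varrho^2)(1-\mu^2/\varrho^2)-z^2/\varrho^2 ,
\]
and the only critical value of this function of $(\varrho^2,z)$ is
$(1-|\mu|)^2>0$. In the final coordinates $\Et-E_0$ is independent of $\phi$ and
is $\cO(1/m)$ with all its derivatives. So the curves, and the flows along them,
are perturbed by $\cO(1/m)$ in the same sense. This gives (ii).

For (iii), split $Q$, in the final coordinates, into its mean over $\phi$ and the
rest. For the mean, subtract $\av{Q}$ and integrate along the closed curves. For
the rest, by \eqref{eq:Xfast}, integration in $\phi$ expresses a mean-zero
$\Os(m^{-j})$ function as $\Xt\Gamma'$, with $\Gamma'=\Os(m^{-j-1})$, plus a
mean-zero $\Os(m^{-j-1})$ function. Repeat this $35$ times, and then replace $\Xt$
by $X$.
\end{proof}

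From now on we redefine $r=\sqrt{-2\ell}$, $w=cr$, $s=\sqrt{1-w^2}$ and
$\mu=\pt/(rs)$. At unit speed this changes each of them by $\cO(1/m)$. Write
$(I_1,I_2,I_3)=(r,w,\mu)$. Each $XI_i$ is negligible, and our task is to find
$\av{YI_i}$.

Since $YI_i=\Os(m^3)$, Lemma~\ref{lem:nf}(ii) shows that replacing $\Lambda$ by
zero changes $\av{YI_i}$ by only $\cO(m^3\delta^2)$. When $\Lambda=0$ the motion
lies in a three-dimensional subspace. For the next two subsections we may therefore
take $d=3$, and we omit negligible terms.

\subsection{The mean drift is a divergence}

Let $\nu$ be the density of the image of Lebesgue measure under
$(I_1,I_2,I_3,\Et)$. When the directions of $x$ and $v$ are uniform in $\R^3$, the
pair $(w,\mu)$ is uniform. So at unit speed $\nu$ is a constant multiple of
$r^2+\cO(1/m)$, and the error bound extends to derivatives.

Because $Z$ is divergence-free and $ZE=0$, integration by parts against a function
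of $(I_1,I_2,I_3,\Et)$ gives
$\nu\av{ZQ}=\sum_j\partial_j(\nu\av{Q\,ZI_j})$, where
$\partial_j=\partial/\partial I_j$. Take $Q=XZI_i$. The first and third terms of
\eqref{eq:Y} contribute nothing to $\av{YI_i}$, so
\begin{equation}\label{eq:div}
12\,\nu\av{YI_i}=\sum_j\partial_j\{\nu\,\cB(I_i,I_j)\},
\qquad\mbox{where}\quad\cB(I,J)=\av{ZI\cdot XZJ}.
\end{equation}
We have used the antisymmetry of $\cB$, which holds because $\av{XQ}=0$. This
formula has the same form as that for Stokes drift in an incompressible fluid. On
functions of $(\ell,c,\pt)$, $\cB$ obeys the chain rule in each argument, so only
three of its values are needed.

\subsection{The three values of $\cB$}

Put $a=Z\ell=c\norm{g}^2$ and recall that $Zc=-\lambda$. From \eqref{eq:XZ} and
$g^\top u=0$, the contractions of $\omega$ on the whole phase space are
\[
\iota_Z\omega=-c\,\md(g^\top u)=0,\qquad
\iota_X\omega=-\md E+\lambda\,\md\ell+a\,\md c .
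\]
Hence the Lie derivative of $\omega$ along $X$ is
$\md\lambda\wedge\md\ell+\md a\wedge\md c$. As $P$ is the Hamiltonian field of
$\pt$ on each leaf, there are functions $\xi$ and $\zeta$ such that
\[
\md\pt+\iota_P\omega=\xi\,\md\ell+\zeta\,\md c .
\]
Evaluate this identity on $Z$, and also take its Lie derivative along $X$. Using
Lemma~\ref{lem:nf}(i),
\begin{equation}\label{eq:xizeta}
Z\pt=\xi a-\zeta\lambda,\qquad X\xi=P\lambda,\qquad X\zeta=Pa .
\end{equation}

We now find the leading terms, at unit speed. Let $q=s\mu/\varrho^2$, so that
$k^\top u\approx r\dot\theta\approx q$, and note that $k^\top g\approx\Omega r$.
By \eqref{eq:lead}, $a\approx wr$, $\lambda\approx\lambda_0+\lambda_1$ and
$Xa=2c\,u^\top Hg\approx a_1$, where
\[
\lambda_0=\frac{s^2-w^2}{r^2},\qquad
\lambda_1=\frac{\epsilon f\varrho^3(q^2-\Omega^2w^2)}{r^2},\qquad
a_1=-2\epsilon f\varrho^3\Omega wq .
\]
Since $wr$ is constant on leaves, \eqref{eq:Xfast} and Lemma~\ref{lem:nf}(i) give
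$Pa\approx a_1r/q$.

The form $\omega$ does not involve $\md c$, so $\zeta$ is the derivative of $\pt$
in $c$ at fixed $(x,u)$, and $\zeta\approx0$. Next, by \eqref{eq:XZ} and
\eqref{eq:lead}, $Zp\approx c\epsilon f\varrho^3q(x_1k_2-x_2k_1)$. The leading
term of $Z(\pt-p)$ is a derivative in $\phi$. So $Z\pt$, and hence $\xi$, is
$\Os(1)$, with a leading term whose mean over $\phi$ is zero. The equation
$X\xi=P\lambda$ then gives
\[
\xi\approx\lambda_1r/q .
\]

As it stands, $\cB(\pt,c)$ involves $X\lambda$, which is of order $m$. We remove
this by integrating by parts along $X$ and $P$, using \eqref{eq:xizeta}:
\begin{align*}
-\av{\xi a\,X\lambda}&=\av{\lambda a\,P\lambda}+\av{\lambda\xi\,Xa}
=-\tfrac12\av{\lambda^2Pa}+\av{\lambda\xi\,Xa},\\
\av{\zeta\lambda\,X\lambda}&=-\tfrac12\av{\lambda^2Pa}.
\end{align*}
Every remaining factor is $\Os(1)$, so we may substitute the leading terms:
\begin{align*}
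\cB(c,\ell)&=-\av{\lambda\,Xa}\approx-\av{\lambda_1a_1},\\
\cB(\pt,\ell)&=\av{(\xi a-\zeta\lambda)Xa}\approx wr^2\av{\lambda_1a_1/q},\\
\cB(\pt,c)&=\av{\lambda(\xi\,Xa-\lambda\,Pa)}\approx-\lambda_0r\av{\lambda_1a_1/q}.
\end{align*}

Around a great circle $\varrho^2=\cos^2t+\mu^2\sin^2t$, with $t$ uniform. So the
means of $\varrho^2$, $\varrho^4$ and $\varrho^6$ are
\[
M_1=\frac{1+\mu^2}{2},\qquad M_2=\frac{3+2\mu^2+3\mu^4}{8},\qquad
M_3=\frac{5+3\mu^2+3\mu^4+5\mu^6}{16}.
\]
Set $\sigma=\epsilon^2\Omega$ and $S_*=w(s^2\mu^2M_1-\Omega^2w^2M_3)$. From
\eqref{eq:K} and \eqref{eq:S}, $S=ws\mu(s^2\mu^2-\Omega^2w^2M_2)$ and
$K=sS_*-\mu S$. Since $f^2$ has a mean of $1/2$,
$\av{\lambda_1a_1}\approx-\sigma S/r^2$ and
$\av{\lambda_1a_1/q}\approx-\sigma S_*/r^2$. Thus
\[
\cB(c,\ell)\approx\frac{\sigma S}{r^2},\qquad
\cB(\pt,\ell)\approx-\sigma wS_*,\qquad
\cB(\pt,c)\approx\frac{\sigma(s^2-w^2)S_*}{r^3}.
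\]
Apply the chain rule, with
\[
\md r=-\frac{\md\ell}{r},\qquad \md w=r\,\md c+\frac{w}{r}\md r,\qquad
\md\mu=\frac{\md\pt}{rs}-\frac{\mu}{r}\md r+\frac{\mu w}{s^2}\md w ,
\]
to obtain
\[
r^2\cB(r,w)\approx\sigma S,\qquad r^2\cB(r,\mu)\approx-\frac{\sigma wK}{s^2},
\qquad r^2\cB(w,\mu)\approx-\frac{\sigma K}{r}.
\]
By Lemma~\ref{lem:nf}(ii) these relations may be differentiated. Inserting them
in \eqref{eq:div},
\begin{equation}\label{eq:rates}
\big(\av{Yr}/r,\ \av{Yw},\ \av{Y\mu}\big)
=\frac{\sigma}{12r^3}\Big(\frac{\partial S}{\partial w}-\frac{w}{s^2}\frac{\partial K}{\partial\mu},\
-\frac{\partial K}{\partial\mu},\ \frac{\partial K}{\partial w}\Big)+\cO(1/m).
\end{equation}
Since $\md\log s=-w\,\md w/s^2$, this is \eqref{eq:slow} with
$\md\tau=\sigma\,\md t/(12r^3)$.

\subsection{Return to the discrete path}

Apply the proof of Theorem~\ref{thm:ham}(ii) to the uniformly smooth fields $X/m$
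and $Z/m$, with a step of $\delta m$. It shows that each of the points
$z_b=R^b\Theta(x_b,v_b)$ is the image of the previous one under
$e^{\delta(X+\delta^2Y)}$, with an error of $\cO(\delta^4m^4)$ in $\phi$ and
\eqref{eq:inv}.

By Lemma~\ref{lem:nf}(iii) there are $\Gamma_i=\Os(m^3)$ such that
$YI_i-\av{YI_i}-X\Gamma_i$ is negligible. Set $J_i=I_i-\delta^2\Gamma_i=\Os(1)$.
Then
\[
(X+\delta^2Y)J_i=\delta^2\av{YI_i}+\cO(\delta^3+\delta^4m^6).
\]
Because $\delta\asymp m^{-10}$,
\[
J_i(z_{b+1})-J_i(z_b)=\delta^3\{\av{YI_i}(z_b)+\cO(1/m)\}.
\]
Moreover, $J(z_b)$ is within $\cO(1/m)$ of $I(z_b)$ and of the original variables
$(r,w,\mu)$ at $(x_b,v_b)$. So $J(z_b)$ is an Euler scheme, with a step of
$\delta^3$ and an error of $\cO(\delta^3/m)$ per step, for the smooth vector field
in \eqref{eq:rates}. Over $\cO(\delta^{-3})$ steps, Gronwall's inequality keeps it
within $\cO(1/m)$ of the solution. In particular, for large $m$ the path does not
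leave the neighbourhood on which we have been working. Undoing the scaling gives
the proposition. \qed

\section{Proofs of the results on escape}\label{app:esc}

\subsection{Proof of Proposition~\ref{prop:gain}}

The last claim holds because $K$ is even in $\mu$ and $S$ is odd. So let $\mu>0$,
and put $t=w/s$. Then
\[
K=\frac12\cdot\frac{t}{(1+t^2)^2}\cdot\mu^2(1-\mu^2)\cdot
\Big\{1-\frac{\Omega^2}{8}t^2\big(5\mu^{-2}+2+\mu^2\big)\Big\}.
\]
In the coordinates $(\log t,\log\mu)$ the last factor is concave, and the logarithm
of the product of the other factors has a negative-definite Hessian. Hence
$\{K>0\}$ is convex in these coordinates, $\log K$ has a negative-definite Hessian
on it, and $K$ tends to zero at its boundary and at infinity. There is, therefore,
a single critical point, and every other level set is a closed orbit around it.

The gain $G$ is an analytic function of the level, so it suffices to show that it
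is non-zero near the critical point. Write $f_1=s^3w$ and $f_2=sw^3$. At the
critical point $\partial K/\partial w=0$; that is,
\[
8\mu^2f_1'=\Omega^2(5+2\mu^2+\mu^4)f_2' .
\]
The functions $f_1'=s(1-4w^2)$ and $f_2'=w^2(3-4w^2)/s$ have no common zero in
$(0,1)$, so $f_2'\ne0$ there. Substituting into \eqref{eq:S},
\[
\frac{\partial S}{\partial w}=\frac{\Omega^2}{4}\mu(1-\mu^4)f_2'\ne0 .
\]
The integrand that defines $G$ thus has a constant sign on all nearby orbits. \qed

\subsection{Proof of Theorem~\ref{thm:esc}}

Give $(0,1)\times(-1,1)$ the uniform distribution. As $\Omega\downarrow0$, the set
$\{K>0\}$ increases to $\{\mu\ne0\}$. By Proposition~\ref{prop:gain} we may
therefore choose $\Omega$, and a finite union $\cC$ of closed annuli of orbits
with $G>0$, such that $\cC$ and its mirror image together have a probability
exceeding $1-\eta/2$. Let $\cC'$ be another such union that contains $\cC$ in its
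interior. Choose $\varrho_0<\min_{\cC'}|\mu|$, and then choose $\epsilon$ small
enough that \eqref{eq:target} satisfies \eqref{eq:close}.

On $\cC'$ the periods are bounded and $G\ge2G_0$ for some $G_0>0$. Fix $h_0<h_1$
and start Hug with
\begin{equation}\label{eq:start}
(w,\mu)\in\cC,\qquad\delta\norm{v_0}\in[h_0,h_1],\qquad\Lambda\le1,\qquad
\norm{x_0}\ge r_0,
\end{equation}
where $r_0$ is large. Apply Proposition~\ref{prop:avg}, with $\cC'$, for one
circuit at a time, restarting from the current state of Hug after each. This is
possible for as long as $(w,\mu)\in\cC'$, because $\norm{v}$ and $\Lambda$ are
exactly conserved. Each circuit increases $\log r$ by at least $G_0$ and changes
$K$ by $\cO(r^{-1/10})$. The total change in $K$ is therefore at most
\[
\cO\Big(r_0^{-1/10}\sum_{n\ge0}e^{-nG_0/10}\Big).
\]
For large $r_0$ this is too small to take $(w,\mu)$ out of $\cC'$, so the argument
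continues for ever. During one circuit $r$ changes by a bounded factor, and the
number of steps is $\asymp r^3$. Hence $\norm{x_B}\asymp B^{1/3}$. By
\eqref{eq:close}, $-\ell(x_B)\asymp\norm{x_B}^2$. The set \eqref{eq:start} has a
non-empty interior for every $\delta$, which proves (i).

For (ii), Hug on $\pi_\delta$ with a step size of $\delta$, started from
$(x_0,v_0)$, is a rescaling of Hug on \eqref{eq:target} with a step size of $1$,
started from $(x_0/\delta,v_0)$. Also
\[
\delta^2\ell(x/\delta)=-\tfrac12\norm{x}^2+\cO(\delta^{1/5}\norm{x}^{9/5}),
\]
so $\pi_\delta$ tends to the standard Gaussian in total variation as $\delta\to0$.
When $d=3$ we have $\Lambda=0$ and, under the limiting law, $(w,\mu)$ is uniform.
Choose $[h_0,h_1]$ to contain $\norm{v_0}$ with a probability exceeding
$1-\eta/4$. Negating $v_0$ negates $\mu$. So for small $\delta$, with a
probability of at least $1-\eta$, one of $(x_0/\delta,v_0)$ and
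$(x_0/\delta,-v_0)$ satisfies \eqref{eq:start}.

In the first case the path escapes. In the second it escapes backwards in time,
so it is not recurrent for $F^{-1}$, and by Lemma~\ref{lem:hopf} it almost surely
escapes forwards too. On an escaping path $\alpha_B\to0$, and bounded convergence
gives the statement about the acceptance rate. \qed

\end{document}
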